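# Meeting Marstrand in Monte Carlo: The Low-Rank Shadows of Antihype Fractals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterated Latin hypercube sampling of $k$ antithetic variates converges to a distribution supported on the antihype fractal. Craiu and Meng (2006) found the Hausdorff dimension of its coordinate projections. This article treats every linear projection of rank $r$, provided that $k$ exceeds an absolute constant and $r\le\sqrt k/(\log k)^8$. In this range, each projection reduces exactly to a core that involves at most $2r$ coordinates. We obtain an explicit dimension formula, which is exact unless the projection determines a difference of two coordinates without determining the coordinates themselves, and which has a small uniform error otherwise. It follows that the Craiu–Meng value is the minimum over all projections of rank $r$, and that for $r\ge2$ only coordinate projections attain it. We also determine exactly which projections in this range have interior points. The range is optimal up to logarithmic factors, since the formula fails at rank about $\sqrt{2k\log k}$.

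*Key words and phrases:* Antithetic variates, exceptional projections, Hausdorff dimension, Latin hypercube sampling, leverage scores, self-similar fractals.

## 1. Setting Out - Shadows

A set can be full of holes and still cast a solid shadow. By the theorems of Marstrand (1954) and Mattila (1975), a compact set of dimension greater than $r$ has projections of positive volume onto almost all $r$-dimensional subspaces. These theorems do not name the exceptions, so they cannot tell us about any particular projection.

More is known for self-similar sets; see the survey by Falconer (2026). In the plane, the directions in which dimension drops form a set of dimension zero (Hochman (2014)), and in fact a countable set (Wu (2025)). Yu (2023) obtained continuous densities for almost all projections of certain missing-digit measures with large bases. Descriptions of individual directions are rarer. Examples include Kenyon (1997) for the one-dimensional Sierpinski gasket, Tsuiki (2025) for the Sierpinski tetrahedron, and Lai and Patil (2023) for fractal cubes that project to an interval on every line.

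Our destination is the antihype fractal $\mathcal A^k$ of Craiu and Meng (2006). They showed that its projection $\mathcal A^k_r$ onto $r$ of the $k$ coordinates satisfies

$$\dim_H(\mathcal A^k_r)=\frac{\log (k)_r}{\log k},\qquad (k)_r=\frac{k!}{(k-r)!}.\tag{1.1}$$

We know of no later work on the dimensions of its other projections. For large $k$ and $r\le\sqrt k/(\log k)^8$, we extend (1.1) to all projections of rank $r$, with no genericity or arithmetic assumption. The result is asymptotic, and does not reach the small $k$ common in simulation.

Section 2 states the theorem, and Section 3 packs the one tool needed throughout. Section 4 shows how to find a point of the fractal above a prescribed target, and Section 5 uses this to measure the shadows. Section 6 marks the end of the trail. A rounding argument is kept for the Appendix.

## 2. Projections of Antihype Fractals

### 2.1. The Monte Carlo background

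Iterative Latin hypercube sampling (Craiu and Meng (2005); see also Casarin, Craiu, Frattarolo and Robert (2024)) repeatedly adds a random permutation of $(0,\ldots,k-1)$ to a vector and divides by $k$. The limiting distribution has uniform marginals and support

$$\mathcal A^k=\Big\{\sum_{t\ge1}k^{-t}\sigma_t:\ \text{each }\sigma_t\text{ is a permutation of }(0,\ldots,k-1)\Big\}.$$

This set lies in the hyperplane $\sum_i x_i=k/2$. For a set $T$ of indices, its coordinate projection $\mathcal A^k_T$ consists of the points having base-$k$ expansions whose $t$th digits are distinct, for every $t$.

A *projection of rank $r$* is a linear map $L:\mathbb R^k\to\mathbb R^r$ whose rows, together with $\mathbf 1=(1,\ldots,1)$, span a space $V$ of dimension $r+1$. Thus $L(\mathcal A^k)$ is the joint support of $r$ linear statistics of the limiting sample. Up to an invertible affine map, it depends only on $V$.

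We identify vectors with linear forms, and write $\mathbb R^T$ for the vectors supported in $T$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\|x\|$ is the distance from $x$ to the nearest integer. Logarithms are natural unless a base is shown, and all implied constants are absolute.

### 2.2. The core of a projection

Call the unit vectors $e_i$ and the differences $e_i-e_j$, $i\ne j$, *roots*. Two counts will matter:

$$m=\#\{i:e_i\in V\},\qquad P=\#\{i<j:\ e_i-e_j\in V,\ e_i\notin V\}.$$

Call $T$ *closed* if $V+\mathbb R^T$ contains no root supported outside $T$. Suppose that $k>2r+2$. Start from $T=\emptyset$ and, as long as such a root exists, add its support to $T$. Each step adds at most two indices and increases $\dim(V\cap\mathbb R^T)$. This dimension is at most $r$ when $\mathbf 1\notin\mathbb R^T$, so there are at most $r$ steps.

Any closed set containing the current $T$ also contains the indices added next. The process therefore ends at the smallest closed set, which we call the *core* $T$. Put

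$$V_0=V\cap\mathbb R^T,\qquad r_0=\dim V_0,\qquad\text{so that}\quad \#T\le2r_0\le2r.$$

Every root in $V$ is supported in $T$. Let $L_0$ be a matrix whose rows form a basis of $V_0$.

### 2.3. The main theorem

Define

$$D(k,r,m)=r-m+\frac{\log(k)_m}{\log k}.$$

**Theorem 1.** *There are absolute constants $k_0$ and $C$ such that the following hold for every projection $L$ of rank $r$, whenever*

$$k\ge k_0\quad\text{and}\quad 1\le r\le\frac{\sqrt k}{(\log k)^8}.\tag{2.1}$$

*(i) If the rows of $L$ are chosen to begin with those of $L_0$, then*

$$L(\mathcal A^k)\subset L_0(\mathcal A^k)\times\mathbb R^{r-r_0}\subset L(\mathcal A^k)+L(\mathbb Q^k).\tag{2.2}$$

*Consequently, $\dim_H L(\mathcal A^k)=\dim_H L_0(\mathcal A^k)+r-r_0$.*

*(ii) We have*

$$D(k,r,m)-\frac{CPr}{k^{3/2}\log k}\le\dim_H L(\mathcal A^k)\le D(k,r,m).\tag{2.3}$$

*In particular, the dimension equals $D(k,r,m)$ when $P=0$.*

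*(iii) We have $\dim_H L(\mathcal A^k)\ge\log(k)_r/\log k$. For $r\ge2$, equality holds if and only if $V$ is spanned by $\mathbf 1$ and $r$ unit vectors.*

*(iv) The set $L(\mathcal A^k)$ has nonempty interior if and only if $r_0\le1$. This happens if and only if $V$ contains neither*

- *(a) two distinct unit vectors $e_i$ and $e_j$, nor*
- *(b) two vectors $e_i-e_j$ and $\psi-\alpha e_i$, where $\alpha\in\mathbb R$ and $\psi$ is a root supported outside $\{i,j\}$.*

*If $L$ has rational entries, these conditions are also equivalent to $\dim_H L(\mathcal A^k)=r$.*

Formula (1.1) is the case $m=r$. Here are some other cases, for large $k$. The image under $(x_1,x_2,x_3+x_4)$ has dimension $2+\log(k-1)/\log k$. The image under $(x_1,x_2+\varepsilon x_3)$ contains a disc for every real $\varepsilon$ except $0$ and $-1$. The image under $(x_1-x_2,\,x_3-\alpha x_1)$ contains no disc, whatever the value of $\alpha$.

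We assume (2.1) until Section 6, and enlarge $k_0$ whenever necessary.

## 3. Equipment for the Climb

### 3.1. Pruning a tree

A *cell of generation* $n\in\mathbb Z$ is a closed cube $k^{-n}(a+[0,1]^q)$ with $a\in\mathbb Z^q$. Its children are the cells of generation $n+1$ inside it. Start from one cell of generation $n_0$, and declare it and its children alive. Each living cell of generation $n$ *condemns* a proportion at most $\beta_n$ of its grandchildren. A cell of generation at least $n_0+2$ is alive if its parent is alive and it is not condemned. Let $\mu_n$ be the total volume of the living cells of generation $n$.

The next lemma is a simple form of the arguments of Peres and Schlag (2010) and Badziahin and Velani (2011).

**Lemma 1.** *(a) If all $\beta_n\le\beta\le1/4$, then $\mu_{n+1}\ge(1-2\beta)\mu_n$ for all $n$.*

*(b) Let $0<\eta\le1/2$. Suppose that $\beta_n\le\eta^2$, except at a set of generations, no two consecutive, where $\beta_n\le1-2\eta$. Then all $\mu_n>0$.*

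*In either case there is an infinite nested sequence of living cells.*

**Proof.** We have $\mu_{n+2}\ge\mu_{n+1}-\beta_n\mu_n$. Hence the ratios $f_n=\mu_{n+1}/\mu_n$ satisfy $f_{n_0}=1$ and $f_{n+1}\ge1-\beta_n/f_n$ while $f_n>0$. In (a), $f_n\ge1/2$ implies $f_{n+1}\ge1-2\beta\ge1/2$.

In (b), at an ordinary generation, $f_n\ge\eta$ implies $f_{n+1}\ge1-\eta$. At an exceptional one, $f_n\ge1-\eta$ implies $f_{n+1}\ge\eta$. Induction gives the claim, and König's lemma supplies the nested sequence. ∎

### 3.2. Keeping digits apart

The digits of a real number are those of its fractional part. For any choice of expansions,

$$\|k^{t-1}(y_i-y_j)\|>1/k\quad\Longrightarrow\quad y_i\text{ and }y_j\text{ have different }t\text{th digits}.\tag{3.1}$$

We shall enforce this along lines $y=z+\tau u$ by pruning intervals of values of $\tau$. If $u_i\ne u_j$, we *assign* the requirement (3.1), for the pair $\{i,j\}$ and the level $t\ge1$, to generation

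$$n=t-1+\lfloor\log_k|u_i-u_j|\rfloor.\tag{3.2}$$

Each pair has at most one level assigned to any generation. On an interval of generation $n$, the phase $k^{t-1}(y_i-y_j)$ is an affine function of $\tau$ whose range has length in $[1,k)$.

Any affine function with this property has two features that we use repeatedly. It varies by less than $1/k$ on each grandchild. Also, modulo one, it lies in a given arc of length $a$ for a proportion of the interval between $a/2$ and $2a$.

## 4. Looking Through the Fractal

The main step is the following statement.

**Proposition 1.** *Let $W\subset\mathbb R^k$ be a subspace containing $\mathbf 1$, of dimension $d\le3\sqrt k/(\log k)^8$. Let $T=\{i:e_i\in W\}$, and suppose that $W$ contains no root supported outside $T$. If $\sum_i z_i=k/2$ and $z_T\in\mathcal A^k_T$, then*

$$z\in\mathcal A^k+W^\perp+\mathbb Q^k.$$

Pruning alone can keep about $\sqrt k$ coordinates apart, but here all $k$ digits must be used at every level. We therefore apply it only to a small set of *stiff* coordinates. The remaining *flexible* coordinates will take the unused digits, in an order that disturbs the stiff ones very little.

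### 4.1. Stiff and flexible coordinates

Take a matrix whose rows form a basis of $W$, and let $v_1,\ldots,v_k$ be its columns. Then $K=W^\perp$ is the set of $u$ with $\sum_i u_iv_i=0$. No column is zero, because $\mathbf 1\in W$.

Choose disjoint index sets $B_1,B_2,B_3$ in turn. Each indexes a basis of maximal volume for the span of the columns not yet chosen. By Cramer's rule, every column available when $B_q$ is chosen is a combination of the columns in $B_q$ with coefficients in $[-1,1]$. If $i\in T$, then $v_i$ is not in the span of the other columns, so $T\subset B_1$. Write $B=B_3$ and, for $j\notin B_1\cup B_2\cup B_3$,

$$v_j=\sum_{b\in B}a_j(b)v_b,\qquad a_j\in[-1,1]^B.$$

**Lemma 2.** *There are a partition $\{1,\ldots,k\}=S\cup F$, with $B_1\cup B_2\cup B_3\subset S$ and $N=\#S=O(\sqrt k/\log k)$, a vector $c\in\mathbb R^F$, and a rule with the following property.*

*Given any $N$-element sets of digits $h_1,h_2,\ldots$, the rule produces bijections $\sigma_t:F\to\{0,\ldots,k-1\}\setminus h_t$ and vectors $\omega_t\in\mathbb R^B$ with $|\omega_t|_\infty\le k^{-8}$. Both depend only on $h_1,\ldots,h_t$, and*

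$$\sum_{j\in F}(x_j-c_j)\tilde a_j=-\sum_{t\ge1}k^{-t}\omega_t.\tag{4.1}$$

*Here $x_j=\sum_t k^{-t}\sigma_t(j)$, and $\tilde a_j$ is $a_j$ minus its average over $F$.*

The proof is in the Appendix. The vectors $e_j-\sum_b a_j(b)e_b$, $j\in F$, lie in $K$. Adding multiples of them to $z$ changes neither $z_T$ nor $\sum_i z_i$, so we may assume that $z_F=c$.

### 4.2. A direction in which to steer

Let $\Lambda$ consist of the forms $e_i$ with $i\in S\setminus T$, and the forms $e_i-e_j$ with distinct $i,j\in S$ not both in $T$. By hypothesis, none of them belongs to $W$.

**Lemma 3.** *There is $u\in K\cap\mathbb R^S$ with $|u|_\infty\le1$ such that $\lambda(u)\ne0$ for all $\lambda\in\Lambda$, and $|\lambda(u)|\ge k^{-2}$ for those $\lambda\in\Lambda$ whose support meets $B$.*

**Proof.** Suppose that $\lambda\in\Lambda$ vanishes on $K\cap\mathbb R^S$. Then $\lambda$ agrees on $S$ with some $\phi\in W$. As $\lambda$ has at most two nonzero entries, $\phi$ vanishes on one of $B_1,B_2,B_3$. The columns in that set span every $v_j$ with $j\in F$, so $\phi$ vanishes on $F$. Thus $\lambda=\phi\in W$, a contradiction.

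For $b\in B$ and $q=1,2$, expanding $v_b$ in the basis $B_q$ gives a vector $u^{b,q}\in K$. It is supported in $B_q\cup\{b\}$, has $b$th entry one, and has maximum norm one. If the support of $\lambda$ contains $b$, then $|\lambda(u^{b,q})|=1$ for at least one $q$.

Form a combination $u$ of all the $u^{b,q}$, with independent coefficients uniform on $[-1/(4d),1/(4d)]$. Then $|u|_\infty\le1/2$. For each $\lambda$ whose support meets $B$, we have $\Pr(|\lambda(u)|\le2k^{-2})\le8dk^{-2}$. Up to sign there are at most $dN$ such forms, and $8d^2N<k^2$, so some $u$ avoids all these events. By the first paragraph, a small perturbation within $K\cap\mathbb R^S$ makes every remaining $\lambda(u)$ nonzero. ∎

Note that $u_T=0$, since $e_i\in W$ for $i\in T$.

### 4.3. Proof of Proposition 1

Fix expansions of the coordinates of $z_T$ with distinct digits at every level. Start from an interval of generation $n_0\le0$, where $n_0$ is no later than any generation assigned by (3.2) to a pair in $S$.

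To each living interval $I$ of generation $n$ we attach a point $y_I\in\mathbb R^S$ and the box

$$Y_I=\{y_I+\omega:\ \omega\in\mathbb R^B,\ |\omega|_\infty\le\rho_n\},\qquad\rho_n=2k^{-n-6}.$$

For $n\le3$, put $y_I=z_S$. The interval $I$ condemns a grandchild $I'$ if some $y\in Y_I+I'u$ satisfies one of the following.

1. $\|k^{t-1}(y_i-y_j)\|\le1/k$, for a pair in $S$, not contained in $T$, and a level $t$ assigned to generation $n$.
2. $k^{n-1}y_i$ is an integer for some $i\in S\setminus T$.

We now define $y_{I'}$ for a living grandchild $I'$ when $n\ge2$. Assume inductively that each box defined so far lies in the box of its parent. The sets $Y_I+I'u$ then decrease along each branch.

By the second rule, the first $n-1$ digits of every coordinate are constant on the convex set $Y_I+I'u$. For coordinates in $T$, we use the fixed expansions. Requirements at level $t$ are assigned to generations at most $t-1$, because $|u_i-u_j|\le2$. Hence, by the first rule and (3.1), the $t$th digits form an $N$-element set $h_t$ for each $t\le n-1$. Apply Lemma 2 to these sets, and put

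$$y_{I'}=z_S+\sum_{t=1}^{n-1}k^{-t}\omega_t.$$

This differs from the point attached to the parent of $I'$ by $k^{-(n-1)}\omega_{n-1}$. Since $k^{-n-7}+\rho_{n+2}\le\rho_{n+1}$, the boxes remain nested.

Next we count the condemned grandchildren. In the first rule, $\omega$ does not affect the phase unless $i$ or $j$ lies in $B$. In that case, Lemma 3 and (3.2) give $k^{t-1}<k^{n+3}$, so $\omega$ changes the phase by at most $2\rho_nk^{n+3}<1/k$. Throughout a condemned grandchild, the phase at $y_I+\tau u$ is therefore within $3/k$ of an integer. By Section 3.2, each pair condemns a proportion at most $12/k$.

In the second rule, $k^{n-1}y_i$ varies by less than one on $Y_I+Iu$, so at most one integer is involved. The offending values of $\tau$ form at most a point if $i\notin B$. If $i\in B$, they form an interval of length at most $2\rho_n/|u_i|\le4k^{-n-4}$. Each $i$ thus condemns at most two grandchildren.

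The total proportion is at most $6N^2/k+2N/k^2\le1/4$. Lemma 1(a) gives an infinite branch, converging to some $\tau$. The point

$$y_S=z_S+\tau u+\omega,\qquad\omega=\sum_{t\ge1}k^{-t}\omega_t,$$

belongs to all the sets $Y_I+I'u$ along this branch, so its $t$th digits form the set $h_t$. Together with the bijections $\sigma_t$, these digits define a point $x\in\mathcal A^k$ with $y_S-x_S\in\mathbb Z^S$.

Let $\theta$ be the average of $x_j-z_j$ over $F$, and put $y_j=x_j-\theta$ for $j\in F$. By (4.1),

$$\sum_{j\in F}(y_j-z_j)a_j=\sum_{j\in F}(x_j-z_j)\tilde a_j=-\omega.$$

Since $u\in K$, this gives $\sum_i(y_i-z_i)v_i=0$, that is, $y-z\in K$. In particular, $\sum_i y_i=k/2=\sum_i x_i$. It follows that $\theta\cdot\#F$ is an integer, and hence that $y-x\in\mathbb Q^k$. ∎

## 5. Measuring the Shadows

We use the standard facts that Hausdorff dimension is countably stable, that $\dim_H(X\times Y)\ge\dim_H X+\dim_H Y$, and that equality holds when $Y$ is a Euclidean space (Falconer (2003)).

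### 5.1. Reduction to the core

Let $T$ be the core, and put $W=V+\mathbb R^T$. Its dimension is $r+1+\#T-r_0\le2r+1$. Because $T$ is closed, $W$ satisfies the hypotheses of Proposition 1. Also $W^\perp\subset\ker L$. Therefore

$$Lz\in L(\mathcal A^k)+L(\mathbb Q^k)\quad\text{whenever}\quad\sum_i z_i=k/2\ \text{ and }\ z_T\in\mathcal A^k_T.$$

The last $r-r_0$ rows of $L$ and the vector $\mathbf 1$ remain linearly independent when restricted to the complement of $T$. Indeed, a combination vanishing there would lie in $V_0$. Thus, for fixed $z_T$, those rows can take any values while $\sum_i z_i=k/2$. This proves the second inclusion in (2.2). The first is immediate, and part (i) follows.

### 5.2. The dimension of the core

Let $M=\{i:e_i\in V\}$. We may choose $L$ to begin with these $m$ unit vectors. Then $L(\mathcal A^k)\subset\mathcal A^k_m\times\mathbb R^{r-m}$, and (1.1) gives the upper bound in (2.3). If $P=0$, the core is $M$, and part (i) gives equality.

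Suppose that $P\ge1$. Put $T'=T\setminus M$ and $q=\#T'$, and let $\Pi$ be the set of the $P$ differences counted by $P$. They are supported in $T'$, and they span a space of dimension at most $r-m$. The relation $e_i-e_j\in V$ divides $T'$ into classes, whose sizes $n_1,n_2,\ldots$ satisfy $\sum_l(n_l-1)\le r-m$. Hence

$$P\le\binom{r-m+1}{2}\le r^2.\tag{5.1}$$

Steering cannot change a difference in $\Pi$. When its two coordinates come close, we instead place them on opposite sides of a digit boundary. This is possible if they are not too close and if such events are isolated.

Put $\eta=5r/\sqrt k$ and $\delta=9\eta$. For $\zeta\in[0,1]^{T'}$, $\pi\in\Pi$ and $n\ge1$, call $(\pi,n)$ a *near miss* if $\|k^{n-1}\pi(\zeta)\|\le1/k$. Call $\zeta$ *regular* if both of the following hold.

- Every near miss satisfies $\|k^{n-1}\pi(\zeta)\|\ge\delta/k$.
- Distinct near misses $(\pi,n)$ and $(\pi',n')$ satisfy $|n-n'|\ge2$.

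**Lemma 4.** *The set $\mathcal R$ of regular points has dimension at least $q-O(Prk^{-3/2}/\log k)$.*

**Proof.** Prune the unit cube as follows. A cell of generation $n-1$ condemns each grandchild containing a point that violates the first condition at $n$, or the second at a pair of indices whose minimum is $n$.

On the cell, $\xi=k^{n-1}\zeta$ is uniform modulo one. On a grandchild, each $\pi(\xi)$ varies by at most $2/k^2$. The condemned grandchildren therefore lie in the union of the sets

$$\{\|\pi(\xi)\|\le2\delta/k\},$$

$$\{\|\pi(\xi)\|\le2/k,\ \|\pi'(\xi)\|\le2/k\}\quad(\pi\ne\pi'),$$

$$\{\|\pi(\xi)\|\le2/k,\ \|k\pi'(\xi)\|\le3/k\}.$$

Their relative volumes are $4\delta/k$, $16/k^2$ and $24/k^2$. For $\pi\ne\pi'$, this follows from the independence of $\pi(\xi)$ and $\pi'(\xi)$ modulo one. For $\pi=\pi'$ in the last set, the first condition spans exactly four periods of the second. By (5.1), the condemned proportion is at most

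$$\beta=4P\delta/k+40P^2/k^2=O(Prk^{-3/2}).$$

Whether a cell is condemned depends only on its last two digit vectors, through a zero-one matrix that is the same at every generation. By Lemma 1(a), there are at least $k^{qn}(1-2\beta)^n$ living cells of generation $n$. The spectral radius $\varrho$ of this matrix is thus at least $k^q(1-2\beta)$.

The points whose consecutive digit vectors are all allowed by such a matrix form a set of dimension $\log\varrho/\log k$ (Mauldin and Williams (1988)). All these points are regular. ∎

Choose $u\in\mathbb R^T$ orthogonal to $V_0$, but not orthogonal to any root in $\mathbb R^T\setminus V_0$. Then $u_i=0$ exactly when $i\in M$, and $u_i=u_j$ exactly when $e_i-e_j\in V$. Scale $u$ so that $|u_i|\ge1$ on $T'$, and put $\nu_i=\lfloor\log_k|u_i|\rfloor$. Define

$$X=\{z\in\mathbb R^T:\ z_M\in\mathcal A^k_M,\ z_i=k^{\nu_i}\zeta_i\ (i\in T')\text{ for some }\zeta\in\mathcal R\}.$$

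**Lemma 5.** *For every $z\in X$, there is $\tau$ such that $z+\tau u\in\mathcal A^k_T+\mathbb Z^T$.*

**Proof.** Write $y=z+\tau u$. Start from an interval of generation at most zero, and no later than any generation assigned by (3.2). For pairs with $u_i\ne u_j$, condemn the grandchildren containing a point at which the assigned requirement (3.1) fails. The total proportion is at most $12\binom{2r}{2}/k\le\eta^2$. Pairs within $M$ already have distinct digits.

Every other pair corresponds to some $\pi\in\Pi$. For such a pair, $\nu_i=\nu_j$ and

$$\|k^{t-1}(y_i-y_j)\|=\|k^{n-1}\pi(\zeta)\|,\qquad n=t+\nu_j.$$

Thus (3.1) holds unless $(\pi,n)$ is a near miss. In that case, after interchanging $i$ and $j$ if necessary,

$$k^ty_i\equiv k^ty_j+s\pmod k,\qquad\delta\le s\le1.$$

If the fractional part of $k^ty_j$ lies in $[1-\delta,1)$, the two $t$th digits differ by one modulo $k$. At generation $n$, we therefore also condemn every grandchild on which this condition fails somewhere.

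On an interval of generation $n$, the range of $k^ty_j$ has length $|u_j|k^{-\nu_j}\in[1,k)$. By Section 3.2, the new rule spares a proportion at least $(\delta-2/k)/2\ge3\eta$. Hence $\beta_n\le1-3\eta+\eta^2\le1-2\eta$. Regularity ensures that there is only one near miss at this generation, and none at the adjacent ones. Lemma 1(b) now gives $\tau$. ∎

Regard $L_0$ as a map on $\mathbb R^T$. Its kernel contains $u$ and has dimension $m+q-r_0$. By Lemma 5, $L_0(X)$ is covered by countably many translates of $L_0(\mathcal A^k)$. Therefore

$$\dim_H L_0(\mathcal A^k)\ge\dim_H X-(m+q-r_0)\ge\frac{\log(k)_m}{\log k}+r_0-m-O\Big(\frac{Pr}{k^{3/2}\log k}\Big).$$

Adding $r-r_0$ completes the proof of part (ii).

### 5.3. The smallest shadows

Suppose that $r\ge2$ and $m<r$. Then

$$D(k,r,m)-D(k,r,r)=-\sum_{j=m}^{r-1}\frac{\log(1-j/k)}{\log k}\ge\frac{(r-m)(r-1)}{2k\log k}.$$

By (5.1), $P\le3(r-m)(r-1)/2$. The error in (2.3) is therefore at most $3Cr/\sqrt k$ times the right-hand side. This factor is less than one under (2.1), so $\dim_H L(\mathcal A^k)>D(k,r,r)$.

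When $m=r$, equality holds by (1.1). When $r=1$, we have $r_0\le1$, and the next subsection shows that the dimension is one. This proves part (iii).

### 5.4. The solid shadows

**If $r_0\le1$, there are interior points.** Either $V_0=\{0\}$, or $V_0$ is spanned by a root. The image of $\mathcal A^k$ under $e_i$ is $[0,1]$. Its image under $e_i-e_j$ is $[-1,1]$, because this interval is the union of the intervals $(a+[-1,1])/k$ for $a=\pm1,\ldots,\pm(k-1)$.

In each case, the middle set in (2.2) has nonempty interior. It is covered by countably many translates of the compact set $L(\mathcal A^k)$. By Baire's theorem, $L(\mathcal A^k)$ has nonempty interior.

**If $r_0\ge2$, then (a) or (b) occurs.** Suppose that (a) fails. If $V$ contained no difference, its core would be empty or a single index, giving $r_0\le1$. So $V$ contains some $e_i-e_j$, but not $e_i$.

Then $V\cap\mathbb R^{\{i,j\}}$ is one-dimensional, so $\{i,j\}$ is not closed. Hence $V+\mathbb R^{\{i,j\}}=V+\mathbb Re_i$ contains a root $\psi$ supported outside $\{i,j\}$. This is (b).

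**Either (a) or (b) rules out interior points.** It suffices to consider the rank-two projection given by the two vectors concerned. In case (a), the image has dimension less than two, by (1.1).

In case (b), take $x\in\mathcal A^k$ with $x_i-x_j\in\mathbb Z[1/k]$. The tails of the expansions of $x_i$ and $x_j$ are eventually congruent modulo one, although their digits differ at every level. One expansion must therefore end in zeros, and the other in digits $k-1$. Thus $x_i\in\mathbb Z[1/k]$, and the tails of all other coordinates eventually lie in $[1/(k-1),1-1/(k-1)]$.

Two such tails differ by at most $1-2/(k-1)$. Since their first digits are distinct, they also differ by at least $2/(k(k-1))$. Whichever form the root $\psi$ takes, $\psi(x)$ therefore belongs to

$$\mathcal N=\{y:\ \liminf_{t\to\infty}\|k^ty\|\ge k^{-2}\}.$$

This set contains no number that is normal in base $k$, so it is Lebesgue null. Above each point of the dense set $\mathbb Z[1/k]$, the section of the planar image lies in the null set $\mathcal N+\alpha\mathbb Z[1/k]$. The image consequently contains no disc.

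**Rational projections.** After scaling, $L$ has integer entries. The image of $L(\mathcal A^k)$ in $\mathbb R^r/\mathbb Z^r$ is compact and is mapped into itself by multiplication by $k$. If it is the whole torus, Baire's theorem gives interior points. Otherwise it misses a cell of some generation $n\ge1$. One block of $n$ digit vectors is then forbidden in all expansions, so the dimension is at most $\log(k^{rn}-1)/\log k^n<r$.

This completes the proof of Theorem 1. ∎

## 6. Where the Trail Ends

The square root in (2.1) cannot be avoided. Suppose that $k\ge r+4$ and $r(r+1)>2k\log k$, and let $L$ have rows

$$e_i-(i+1)e_{r+1},\qquad i=1,\ldots,r.$$

Every vector in $V$ is constant on the last $k-r-1\ge3$ coordinates. A root in $V$ would thus be a combination of the displayed rows. It would then be orthogonal to $(2,3,\ldots,r+1,1)$ on the first $r+1$ coordinates, which is impossible. Hence $m=P=r_0=0$.

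On the other hand, $L(\mathcal A^k)$ is a linear image of $\mathcal A^k_{r+1}$, so

$$\dim_H L(\mathcal A^k)\le\frac{\log(k)_{r+1}}{\log k}\le r+1-\frac{r(r+1)}{2k\log k}<r.$$

For large $k$, parts (i), (ii) and (iv) of Theorem 1 therefore fail at $r=\lceil\sqrt{2k\log k}\,\rceil$.

We leave two puzzles for the journey home. First, this example does not contradict part (iii). Do coordinate projections minimize dimension for all $k$ and $r$? Second, when $P>0$, we have reduced the dimension to that of the core and estimated it, but have not found a general formula. For large $k$, the image under $(x_1-x_2,\,x_3-\alpha x_1)$ has dimension less than two whenever $\alpha$ is rational. Is its dimension two for every irrational $\alpha$, despite its empty interior?

## Appendix

We prove Lemma 2. Step 1 is a ridge version of the leverage reduction of Cohen, Lee, Musco, Musco, Peng and Sidford (2015). Step 2 uses random spectral sparsification, in the spirit of Spielman and Srivastava (2011). Step 4 uses the randomized rounding of Raghavan and Thompson (1987). Throughout,

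$$\alpha=(\log k)^{-6},\qquad\epsilon=k^{-24},$$

and $\preceq$ denotes the positive semidefinite order.

**Step 1: Removing influential coordinates.** For a set $F$ disjoint from $B_1\cup B_2\cup B_3$, center the $a_j$ at their average over $F$, and put

$$Q_F=\sum_{j\in F}\tilde a_j\tilde a_j^\top+\epsilon I.$$

Then $\epsilon I\preceq Q_F\preceq k^2I$. Begin with all the available indices. While some $j\in F$ satisfies $\tilde a_j^\top Q_F^{-1}\tilde a_j>\alpha$, remove it and recenter.

Removal from a set of size $n$ subtracts $\frac n{n-1}\tilde a_j\tilde a_j^\top$ from $Q_F$, and so multiplies its determinant by at most $1-\alpha$. There can be at most $26d(\log k)/\alpha$ removals. The complement $S$ of the final set $F$ therefore has size

$$N\le3d+26d(\log k)^7=O(\sqrt k/\log k),$$

and

$$\tilde a_j^\top Q_F^{-1}\tilde a_j\le\alpha\qquad(j\in F).\tag{A.1}$$

**Step 2: Choosing pairs.** Let $J$ be the largest integer with $J2^J\le k/8$. Thus $J$ has order $\log k$ and $J2^J>k/32$.

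Bounded-degree expanders exist on every sufficiently large number of vertices (see Alon (2021)). That is, there is a graph $\Gamma$ on $F$, with degrees bounded by an absolute constant, such that every real function $f$ with average $\bar f$ satisfies

$$\sum_{jj'\in\Gamma}(f_j-f_{j'})^2\ge c_0\sum_{j\in F}(f_j-\bar f)^2.$$

Here $c_0\in(0,1]$ is absolute. Orient each edge $p=jj'$, put $w_p=a_j-a_{j'}$, and let

$$\bar Q=\sum_{p\in\Gamma}w_pw_p^\top+\epsilon I.$$

Then $\bar Q\succeq c_0Q_F$, and (A.1) gives $w_p^\top\bar Q^{-1}w_p\le4\alpha/c_0$.

Color the edges with $\Delta$ colors so that edges of the same color are disjoint, where $\Delta\ge64$ is an absolute constant. Let each vertex independently choose a uniformly random color and a uniformly random scale $l\in\{1,\ldots,J\}$. Place an edge in $G_l$ if both endpoints choose its color and the scale $l$. This has probability $\gamma=(\Delta J)^{-2}$. The edges in $G_1\cup\cdots\cup G_J$ are pairwise disjoint. Put

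$$Q_l=\sum_{p\in G_l}w_pw_p^\top+\gamma\epsilon I.$$

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4). For independent, centered, symmetric matrices $X_p$ of order at most $d$, with operator norms at most $R$ and $\|\sum_p\mathrm EX_p^2\|_{\rm op}\le v$, it gives

$$\Pr\Big(\Big\|\sum_pX_p\Big\|_{\rm op}\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

Fix a color and a scale $l$. As $p$ ranges over that color, the matrices

$$X_p=(1_{\{p\in G_l\}}-\gamma)\,\bar Q^{-1/2}w_pw_p^\top\bar Q^{-1/2}$$

are independent. We may take $R=4\alpha/c_0$ and $v=\gamma R$. With $x=\gamma/(2\Delta)$, the probability bound is $2d\exp(-c_1(\log k)^4)$ for an absolute $c_1>0$. Summing over colors, we find that with probability $1-o(1)$,

$$\tfrac12\gamma\bar Q\preceq Q_l\preceq\tfrac32\gamma\bar Q\qquad(1\le l\le J).\tag{A.2}$$

The expected number of selected edges is at most $(k\Delta/2)J\gamma=k/(2\Delta J)$. By Markov's inequality, we can fix a choice that satisfies (A.2) and has at most $k/(64J)$ selected edges. For this choice,

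$$Q_l\preceq3Q_{l'},\qquad Q_l\succeq\tfrac12\gamma c_0Q_F,\qquad w_p^\top Q_l^{-1}w_p=O((\log k)^{-4}).\tag{A.3}$$

**Step 3: Seating the pairs.** A *slot of scale* $l$ is a pair of digits

$$\{4Ja+4l-4,\ \ 4J(a+2^l)+4l-2\},\qquad a\in\mathbb Z,\quad0\le a\le k/(16J).$$

All slots are disjoint and consist of even digits less than $k$. The half-distance between the two digits is $s_l=2J2^l+1$. Thus

$$s_1=4J+1,\qquad s_{l+1}\le2s_l,\qquad k/16<s_J<k/2.$$

Let $h$ be a set of $N$ forbidden digits. It blocks at most $N$ slots. Order each $G_l$ once and for all, and give its $i$th pair the $i$th unblocked slot of scale $l$. There are enough slots, because $k/(64J)+N\le k/(16J)$. Give the remaining digits outside $h$, in increasing order, to the unpaired members of $F$ in a fixed order.

Let $g_j(h)$ be the midpoint of the slot of $j$ if $j$ is paired, and its assigned digit otherwise. For any signs $\xi_p\in\{-1,1\}$,

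$$\sigma=g(h)+\sum_{l=1}^Js_l\sum_{p=jj'\in G_l}\xi_p(e_j-e_{j'})\tag{A.4}$$

is a bijection from $F$ to the digits outside $h$. We claim that any two forbidden sets satisfy

$$|g(h)-g(h')|_\infty\le4JN.\tag{A.5}$$

For a pair, the slot index varies by at most $N$, which proves the bound.

For the unpaired coordinates, let $U$ and $U'$ be the two sets of remaining digits. A slot of scale $l$ used for $h'$ but not for $h$ is either blocked by $h$, or lies beyond the first $\#G_l$ slots of its scale. Over all scales, there are at most $N$ slots of each kind. Allowing also for the digits in $h'$, we get $\#(U\setminus U')\le5N$.

If the $i$th elements of $U$ and $U'$ are $b<b'$, then $U'$ has at most $5N$ elements in $(b,b']$. But $U'$ contains all except at most $N$ of the odd digits. Hence $b'-b\le12N+1$. The case $b>b'$ is symmetric, and (A.5) follows.

**Step 4: Rounding at one scale.** For $E\in\mathbb R^B$, define

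$$[E]=\max_l\max_{p\in G_l}|w_p^\top Q_l^{-1}E|,\qquad\langle E\rangle=\max_l|Q_l^{-1/2}E|.$$

Suppose that $[E]\le s_l$ and $\langle E\rangle\le2k^3$. We show that there are signs $\xi_p$ such that

$$E=s_l\sum_{p\in G_l}\xi_pw_p+E'+\omega,\tag{A.6}$$

where

$$[E']\le\frac{s_l}{1000J},\qquad\langle E'\rangle\le k^2,\qquad|\omega|\le2k^{-9}.\tag{A.7}$$

Put $b_p=w_p^\top Q_l^{-1}E$ and $\omega=\gamma\epsilon Q_l^{-1}E$. By the definition of $Q_l$, we have $E=\sum_{p\in G_l}b_pw_p+\omega$. Since $Q_l\succeq\gamma\epsilon I$, we also have $|\omega|\le\sqrt\epsilon\,\langle E\rangle\le2k^{-9}$.

As $|b_p|\le s_l$, we can choose independent signs with means $b_p/s_l$. Set

$$E'=\sum_{p\in G_l}(b_p-s_l\xi_p)w_p.$$

The matrix with columns $Q_l^{-1/2}w_p$, $p\in G_l$, has operator norm at most one. So (A.3) gives $\langle E'\rangle\le2\sqrt3\,s_l\sqrt k\le k^2$. For any $p'\in G_{l'}$, (A.3) also gives

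$$\sum_{p\in G_l}(w_{p'}^\top Q_{l'}^{-1}w_p)^2\le w_{p'}^\top Q_{l'}^{-1}Q_lQ_{l'}^{-1}w_{p'}=O((\log k)^{-4}).$$

By Hoeffding's inequality, $|w_{p'}^\top Q_{l'}^{-1}E'|$ exceeds $s_l/(1000J)$ with probability at most $2\exp(-c_2(\log k)^2)$, for an absolute $c_2>0$. There are fewer than $k$ selected edges $p'$, so some choice of signs satisfies (A.7).

**Step 5: Passing from level to level.** Fix a reference forbidden set $h^*$, and put $g^*=g(h^*)$. We construct vectors $E_t$ with $[E_t]\le1/200$ and $\langle E_t\rangle\le k^2$, starting from $E_0=0$.

On receiving $h_t$, form

$$Z_t=\sum_{j\in F}(g_j^*-g_j(h_t))\tilde a_j.$$

By (A.5) and the definition of $Q_F$, we have $|Q_F^{-1/2}Z_t|\le4JN\sqrt k$. Then (A.3) and the Cauchy–Schwarz inequality give

$$\langle Z_t\rangle=O(k\log k),\qquad[Z_t]=O(k/\log k).$$

Hence $E=kE_{t-1}+Z_t$ satisfies $[E]\le s_J$ and $\langle E\rangle\le2k^3$.

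Apply Step 4 for $l=J,J-1,\ldots,1$, each time replacing $E$ by $E'$ and taking the first suitable choice of signs in a fixed order. This is possible because $s_l/(1000J)\le s_{l-1}$. The last remainder is $E_t$, and it satisfies $[E_t]\le s_1/(1000J)\le1/200$ and $\langle E_t\rangle\le k^2$.

Define $\sigma_t$ by (A.4), using $h_t$ and these signs. Let $\omega_t$ be the sum of the $J$ vectors $\omega$, so that $|\omega_t|_\infty\le2Jk^{-9}\le k^{-8}$. Both depend only on $h_1,\ldots,h_t$. Since $w_p=\tilde a_j-\tilde a_{j'}$, summing (A.6) over the scales yields

$$E_t=kE_{t-1}+\sum_{j\in F}(g_j^*-\sigma_t(j))\tilde a_j-\omega_t.$$

Multiply by $k^{-t}$ and sum over $t$. The vectors $E_t$ are bounded, so their contributions telescope to zero. What remains is (4.1), with $c=g^*/(k-1)$. ∎
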